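# Regularized agent-state-based Q-learning under adaptive behavior: convergence and the critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized agent-state-based Q-learning (RASQL) is known to converge in a POMDP when its data come from one fixed behavioral policy. In practice, the behavior changes as the agent learns. We prove a bound on the limit points of RASQL that allows arbitrary history-dependent behavior and gives the known limit when the behavior is fixed. It implies that on-policy soft Q-learning with inverse temperature $\beta$ converges almost surely to a unique self-consistent Q-table whenever $\beta NR<(1-\gamma)^{3/2}$. Here $R$ is the range of the rewards and $N$ is the number of recurrent pairs of environment and agent states. No mixing time or visitation probability appears. We also prove matching converses. As $N\to\infty$, the worst-case critical value of $\beta NR$ tends to $2/K_\gamma$, where $K_\gamma$ is the value of an explicit martingale problem, and $2/K_\gamma\sim2\sqrt2\,(1-\gamma)^{3/2}$ as $\gamma\to1$. The convergence results extend to the periodic variant of RASQL.

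## I. Introduction

In a Markov decision process (MDP), the limit of Q-learning does not depend on how the agent explores, provided it explores enough. The agent may therefore act on its current estimates while it learns.

This property is lost in a partially observable MDP (POMDP). There the Q-table is indexed by an agent state, such as a window of recent observations. Each entry averages over several hidden states, with weights that depend on the agent's behavior. An agent that acts on its Q-table changes the quantity that the table is estimating.

Convergence is well understood when this feedback is absent. For a fixed behavioral policy or ergodic data, agent-state-based Q-learning (ASQL) was analyzed in [2]–[5]. Sinha, Geist and Mahajan [1] added policy regularization. Their main theorem states that, under a fixed policy $\mu$, RASQL converges to the solution $Q_\mu$ of a regularized MDP built from the stationary distribution of $\mu$. Velicheti, Bose and Başar [6] treat soft Q-learning on general stationary ergodic data. Changing behavior is also harmless in the special case where the optimal Q-values depend on the agent state alone [7].

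Less is known when the feedback is present. Self-consistent Q-tables exist for continuous exploration rules [8]. Approximate policy iteration and SARSA converge when the exploration rule has a Lipschitz constant below an instance-dependent level [9]–[11]. Hamed, Marden and Shamma [12] prove a contraction result for noise-free softmax Q-value iteration. Their estimates involve a condition number of the chain, the smallest stationary probability, and $(1-\gamma)^{-2}$.

Closest to our setting, Satpathy [13] studies on-policy soft Q-learning with pooled state-action pairs and harmonic learning rates. That work proves convergence under structural conditions on the feedback, and exhibits multiple equilibria and cycles at low temperature. To our knowledge, the temperature at which convergence can first fail has not been determined.

This paper makes three contributions.

1. We remove the fixed-policy hypothesis from the theorem of [1]. The asymptotic distance from the iterates to $Q_\nu$ is at most an explicit constant times the asymptotic distance from the behavior to the policy $\nu$ (Theorem 1). The behavior need not be stationary, ergodic or slowly varying.
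2. We deduce global almost sure convergence when the behavior is computed from a current or stale Q-table. The condition involves only the temperature, the reward range, the discount factor and the numbers of states (Theorem 2).
3. We show that this condition has the optimal order in all these parameters. For soft Q-learning we find the exact constant as $N\to\infty$ (Theorem 3 and Corollary 1).

Several ingredients come from earlier work. We use monotone comparison for Q-learning [14], Poisson equations [15], and robust Bellman operators [16]. The idea that arbitrary controls average like stationary ones appears in Borkar's analysis of controlled Markov noise [17]. Multiplicative perturbation bounds linear in the number of states are due to O'Cinneide [18] for stationary distributions and to Solan [19] for discounted values. The exponent $3/2$ comes from the total-variance argument of [20]. The constant $K_\gamma$ is a discounted relative of the maximal variation of a bounded martingale [21], and a similar reduction to two-point laws is used in [22].

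*Notation:* $\Delta(\mathsf A)$ is the set of distributions on $\mathsf A$, and $\|\cdot\|$ is the maximum norm. Inequalities between tables are entrywise. A distribution or policy is *positive* if all its probabilities are positive. The discount factor is $\gamma\in[0,1)$, rewards lie in $[0,R]$, and $H=1/(1-\gamma)$.

## II. Background

### A. Regularizers and their conjugates

A regularizer is a continuous convex function $\Omega\colon\Delta(\mathsf A)\to\mathbb R$. Its conjugate is
$$\Omega^\star(q)=\max_{p\in\Delta(\mathsf A)}\{\langle p,q\rangle-\Omega(p)\}.$$
See [23] for its role in regularized MDPs. We do not need strong convexity, so $\Omega=0$ is allowed. Adding a constant to $\Omega$ only translates all the Q-tables below, so we assume $\min\Omega=0$. Then $\Omega^\star(0)=0$ and
$$\min_a\,(q-q')(a)\le\Omega^\star(q)-\Omega^\star(q')\le\max_a\,(q-q')(a).\tag{1}$$

Let $\omega$ be the supremum of $\Omega(p)$ over all $p$ that attain $\Omega^\star(q)$ for some $q\in[0,RH]^{\mathsf A}$.

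For KL regularization, $\Omega(p)=\beta^{-1}\mathrm{KL}(p\,\|\,p_{\rm ref})$ with $p_{\rm ref}$ positive. Entropy regularization is the case of uniform $p_{\rm ref}$. The maximizer is $p_\beta\propto p_{\rm ref}\,e^{\beta q}$, and $\mathrm{KL}(p_\beta\|p_{\rm ref})=\int_0^\beta u\operatorname{Var}_{p_u}(q)\,du$. Hence
$$\omega\le\beta R^2H^2/8.\tag{2}$$

### B. Hilbert distance and stationary distributions

The Hilbert distance between positive vectors is
$$d(p,p')=\max_i\ln\frac{p(i)}{p'(i)}-\min_i\ln\frac{p(i)}{p'(i)}.$$
It satisfies the triangle inequality and is unchanged when either vector is rescaled. We set $d(p,p')=\infty$ if $p$ has a zero entry.

**Lemma 1** (Markov chain tree theorem [24]). For a finite irreducible Markov chain, let $w(x)$ be the sum, over spanning trees directed towards $x$, of the product of the transition probabilities on the edges. The stationary distribution is proportional to $w$.

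### C. A martingale constant

**Definition 1.** Let
$$K_\gamma=\sup\sum_{t\ge1}\gamma^{t-1}\,\mathbb E|\Lambda_t|.$$
The supremum is over martingales with $\Lambda_0=0$ whose increments, given the past, lie in an interval of length $2$.

**Lemma 2.**

1. We have $H^{3/2}/\sqrt{1+\gamma}\le K_\gamma\le H^{3/2}$ and $\gamma K_\gamma\le H(1+\sqrt{H/2})$. In particular, $K_0=1$ and $K_\gamma\sim H^{3/2}/\sqrt2$ as $\gamma\to1$.
2. The supremum is approached by finite sums $\sum_{t\le k}\gamma^{t-1}\mathbb E|\Lambda_t|$ in which each increment equals $2(1-p)$ with probability $p$ and $-2p$ otherwise. Here $p\in(0,1)$ is a function of the signs of the earlier increments.

*Proof.* See Appendix D.

## III. System model and regularized Q-learning with adaptive behavior

### A. Model for POMDPs

We use the model of [1]. The state, action, observation and agent state take values in finite sets $\mathsf S,\mathsf A,\mathsf Y,\mathsf Z$. The dynamics are $P(s',y'\mid s,a)$ and the reward is $r(s,a)\in[0,R]$. The agent state evolves as $Z_{t+1}=\phi(Z_t,Y_{t+1},A_t)$. Write $X_t=(S_t,Z_t)$.

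Let $(\mathcal F_t)$ be a filtration such that $X_t$, $Y_t$ and $A_{t-1}$ are $\mathcal F_t$-measurable. A *behavior* is any sequence of $\mathcal F_t$-measurable distributions $\mu_t\in\Delta(\mathsf A)$ with
$$\mathbb P(A_t=a,\,S_{t+1}=s',\,Y_{t+1}=y'\mid\mathcal F_t)=\mu_t(a)\,P(s',y'\mid S_t,a).$$
It may depend on the entire past, including the hidden states. The setting of [1] is $\mu_t=\mu(\cdot\mid Z_t)$ for a fixed policy $\mu$.

### B. Regularized agent-state-based Q-learning

Starting from an arbitrary table $Q_1$, RASQL performs the update
$$Q_{t+1}(z,a)=Q_t(z,a)+\alpha_t(z,a)\bigl[r(S_t,A_t)+\gamma\,\Omega^\star(Q_t(Z_{t+1},\cdot))-Q_t(z,a)\bigr].\tag{3}$$
The rate $\alpha_t(z,a)\in[0,1]$ is $\mathcal F_{t+1}$-measurable and vanishes unless $(Z_t,A_t)=(z,a)$. By (1), $\|Q_t\|\le\max\{\|Q_1\|,RH\}$. If all entries start in $[0,RH]$, they stay there.

**Definition 2.** An *exploration rule with sensitivity $\lambda$* maps each table $Q$ to a positive policy $\Gamma_Q\colon\mathsf Z\to\Delta(\mathsf A)$ such that
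$$d\bigl(\Gamma_Q(\cdot\mid z),\Gamma_{Q'}(\cdot\mid z)\bigr)\le2\lambda\|Q-Q'\|\quad\text{for all }z,Q,Q'.$$
The behavior *follows* $\Gamma$ if $\mu_t=\Gamma_{Q_{\tau_t}}(\cdot\mid Z_t)$, where $\tau_t\le t$ is $\mathcal F_t$-measurable and $\tau_t\to\infty$ almost surely.

A fixed positive policy has sensitivity $0$. The Boltzmann rule $\Gamma_Q(a\mid z)\propto p_{\rm ref}(a)e^{\lambda Q(z,a)}$ has sensitivity $\lambda$. Taking $\tau_t<t$ models an actor whose copy of the table is refreshed only occasionally.

*On-policy soft Q-learning* is RASQL with KL regularization, the Boltzmann rule with $\lambda=\beta$, and $\tau_t=t$. The agent then always uses its current regularized greedy policy.

## IV. Main results

We work under two assumptions.

**Assumption 1.** For each $(z,a)$, the rates $\eta_1,\eta_2,\dots$ used at the successive visits to $(z,a)$ satisfy, almost surely,
$$\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad\sum_k|\eta_{k+1}-\eta_k|<\infty.$$

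**Assumption 2.** Under uniformly random actions, the chain $(X_t)$ on its reachable states has exactly one closed communicating class $\mathsf X$. The set $\mathsf S_z=\{s:(s,z)\in\mathsf X\}$ is nonempty for every $z$.

We put $N=|\mathsf X|\le|\mathsf S||\mathsf Z|$. Assumption 2 is the ergodicity hypothesis of [1], with periodic chains now allowed.

The last condition of Assumption 1 holds for all nonincreasing rates. Different pairs may use rates of different orders. For example, $\eta_k=(k+k_0)^{-w}$ with $w\in(1/2,1]$ qualifies when every pair is visited infinitely often. Under Assumption 2 this is automatic for a behavior that follows an exploration rule, because its action probabilities stay bounded away from zero.

**Remark 1.** The last condition of Assumption 1 does not appear in [1], but it cannot simply be dropped, even for a fixed policy. Take one agent state, $\mathsf S=\mathsf A=\{0,1\}$, $S_{t+1}=A_t$, $r(s,a)=s$, $\gamma=0$, and uniform actions. Use the rate $A_{t-1}/t$ at the visited pair. The first two conditions hold and every nonzero update has target $1$. Thus $Q_t\to1$, whereas $Q_\mu=1/2$.

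To describe the limits, call $b$ a *belief table* if each $b(\cdot\mid z,a)$ is a positive distribution on $\mathsf S_z$. Put $d(b,b')=\max_{z,a}d(b(\cdot\mid z,a),b'(\cdot\mid z,a))$, and define
$$\mathcal B_bQ(z,a)=\sum_sb(s\mid z,a)\Bigl[r(s,a)+\gamma\sum_{y'}P(y'\mid s,a)\,\Omega^\star\bigl(Q(\phi(z,y',a),\cdot)\bigr)\Bigr].$$
By (1), $\mathcal B_b$ is a monotone $\gamma$-contraction. Its fixed point $Q_b$ has entries in $[0,RH]$.

A positive *joint-state policy* $\kappa\colon\mathsf X\to\Delta(\mathsf A)$ has a unique stationary distribution $\zeta_\kappa$ on $\mathsf X$. It induces the belief table
$$b_\kappa(s\mid z,a)\propto\zeta_\kappa(s,z)\,\kappa(a\mid s,z).$$
For a positive agent-state policy $\nu\colon\mathsf Z\to\Delta(\mathsf A)$, this reduces to $\zeta_\nu(s\mid z)$. Hence $Q_\nu:=Q_{b_\nu}$ is the limit identified in [1].

Let $G$ be the smallest constant such that $\|Q_b-Q_{b'}\|\le G\,d(b,b')$ for all belief tables.

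**Proposition 1.** We have
$$G\le\min\Bigl\{\tfrac12RH^{3/2},\ \ 3RH|\mathsf Z|,\ \ \tfrac14(R+\omega)K_\gamma,\ \ \tfrac14H(\varepsilon_r+\gamma RH\varepsilon_P)\Bigr\}.$$
Here $\varepsilon_r$ is the largest value of $|r(s,a)-r(s',a)|$ over all $z$, $a$ and $s,s'\in\mathsf S_z$. Likewise, $\varepsilon_P$ is the largest total variation distance between the laws of the next agent state from $(s,z,a)$ and from $(s',z,a)$.

*Proof.* See Appendix C.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the behavior be arbitrary. Almost surely,
$$\limsup_{t\to\infty}\|Q_t-Q_\nu\|\le NG\,\limsup_{t\to\infty}d\bigl(\mu_t,\nu(\cdot\mid Z_t)\bigr)\tag{4}$$
simultaneously for all positive agent-state policies $\nu$ for which the last limit superior is finite. Moreover, any two positive agent-state policies satisfy
$$\|Q_\nu-Q_{\nu'}\|\le NG\max_zd\bigl(\nu(\cdot\mid z),\nu'(\cdot\mid z)\bigr).\tag{5}$$

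*Proof.* See Appendices A and B.

For a fixed policy $\mu$, taking $\nu=\mu$ gives $Q_t\to Q_\mu$, the conclusion of [1, Theorem 1]. More generally, $Q_t\to Q_\nu$ whenever the behavior converges to a positive, possibly random, policy $\nu$, however slowly.

We now close the loop. Call $Q$ an *equilibrium* of $\Gamma$ if $Q=Q_{\Gamma_Q}$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the behavior follow a rule $\Gamma$ with sensitivity $\lambda$. If $2\lambda NG<1$, then $\Gamma$ has a unique equilibrium $Q^*$, and $Q_t\to Q^*$ almost surely from every initial table. For any regularizer, it suffices that
$$\lambda NRH\min\{\sqrt H,\,6|\mathsf Z|\}<1.\tag{6}$$
For on-policy soft Q-learning, it also suffices that
$$\beta NR\,\bigl(1+\beta RH^2/8\bigr)<2/K_\gamma.\tag{7}$$
For unregularized ASQL, it also suffices that $\lambda NR<2/K_\gamma$.

*Proof.* By (5), the map $Q\mapsto Q_{\Gamma_Q}$ is a contraction with modulus $2\lambda NG$. It therefore has a unique fixed point $Q^*$. The iterates are bounded, so $D=\limsup_t\|Q_t-Q^*\|$ is finite. Apply (4) with $\nu=\Gamma_{Q^*}$. Since $\tau_t\to\infty$, we get $D\le2\lambda NG\,D$, and so $D=0$. The explicit conditions follow from Proposition 1 and (2). ∎

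Our next result is a converse. Call rates that satisfy Assumption 1 *$\bar\eta$-small* if, for every pair and almost surely,
$$\sum_k\eta_k^2\le\bar\eta^2\qquad\text{and}\qquad\eta_1+\sum_k|\eta_{k+1}-\eta_k|\le\bar\eta.$$
The rates $(k+k_0)^{-w}$ are $\bar\eta$-small once $k_0$ is large.

**Theorem 3.** Let $|\mathsf A|=2$, let $\Omega$ be any regularizer, and let $\Gamma_Q(a\mid z)\propto e^{\lambda Q(z,a)}$. Suppose that one of the following holds.

- **(A)** $\lambda NR\ge c$ for some $c>2/K_\gamma$, and $N$ exceeds a number that depends only on $\gamma$ and $c$.
- **(B)** $\lambda NRHm\ge24$ for an integer $m$ with $1\le m\le\min\{\sqrt H,N/32\}$.

Then there are two POMDPs satisfying Assumption 2 with $|\mathsf S|=|\mathsf X|=N$, and two disjoint compact sets of tables $\mathcal N^+$ and $\mathcal N^-$, with the following properties.

1. In the first POMDP, each set contains an equilibrium. Given $p<1$, take $\tau_t=t$ and $\bar\eta$-small rates with $\bar\eta$ small enough. Started at either equilibrium, the iterates remain in the corresponding set forever with probability at least $p$.
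2. In the second POMDP, there are an initial table and a rule for choosing $\tau_t$ such that, for all rates satisfying Assumption 1, almost surely $\tau_t\to\infty$ and $Q_t$ visits both sets infinitely often.

In case (B), both POMDPs have $4m+4$ agent states.

*Proof.* See Appendix E.

**Corollary 1.** Let $R=1$. Let $\beta_c(N,\gamma)$ be the supremum of all $\bar\beta$ with the following property. For every $\beta<\bar\beta$ and every POMDP with $|\mathsf X|\le N$, under Assumptions 1 and 2, on-policy soft Q-learning converges almost surely to a deterministic table that does not depend on $Q_1$. Then
$$\lim_{N\to\infty}N\beta_c(N,\gamma)=\frac2{K_\gamma},\qquad\text{and}\qquad\frac2{K_\gamma}\sim2\sqrt2\,(1-\gamma)^{3/2}\ \text{ as }\gamma\to1.$$

*Proof.* If $c<2/K_\gamma$, then (7) holds for all $\beta\le c/N$ once $N$ is large. If $c>2/K_\gamma$, then Theorem 3(1) shows that the property fails at $\beta=c/N$ once $N$ is large. The last claim follows from Lemma 2. ∎

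**Remark 2.** Condition (6) has the optimal order uniformly in all parameters. Given $N\ge32$ and $8\le k\le N$, take $m=\lfloor\min\{\sqrt H,k/8,N/32\}\rfloor$ in (B). Then $4m+4\le k$ and $m\ge\min\{\sqrt H,k\}/64$. So, among POMDPs with $N$ recurrent joint states and at most $k$ agent states, the critical sensitivity is within absolute constant factors of
$$\frac1{NRH\min\{\sqrt H,k\}}.$$

**Remark 3.** The right side of (4) cannot be multiplied by a universal factor smaller than one. Otherwise, take $\Omega=0$, $N$ large and $\lambda NR$ slightly above $2/K_\gamma$. The last step in the proof of Theorem 2 would then give convergence to each of the two equilibria of Theorem 3(1).

**Remark 4.** A good agent state permits a lower temperature. By the last bound in Proposition 1, convergence holds if $\lambda NH(\varepsilon_r+\gamma RH\varepsilon_P)<2$. For an MDP, $\varepsilon_r=\varepsilon_P=0$ and every $\lambda$ is allowed.

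## V. Regularized periodic Q-learning

The periodic algorithm RePASQL of [1] keeps $L$ tables. At time $t$ it updates table $\ell=t\bmod L$, bootstrapping from table $(\ell+1)\bmod L$. This is iteration (3) for the augmented agent state $(t\bmod L,Z_t)$. Since Assumption 2 allows periodic chains, no separate proof is needed.

**Corollary 2.** Suppose Assumptions 1 and 2 hold for the augmented agent state. Then Theorems 1 and 2 hold for RePASQL, with $N\le L|\mathsf S||\mathsf Z|$ and $L|\mathsf Z|$ agent states. In particular, RePASQL with Boltzmann exploration converges almost surely to its unique periodic equilibrium if
$$\lambda RL|\mathsf S||\mathsf Z|<(1-\gamma)^{3/2}.$$

## VI. Numerical example

The numbers in this section are computed from the bounds above. Lemma 2 locates the limiting critical value of $\beta NR$ as follows.

| $\gamma$ | Range for $2/K_\gamma$ |
|---|---|
| $0$ | exactly $2$ |
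| $0.9$ | $[6.32,\ 8.72]\times10^{-2}$ |
| $0.99$ | $[2.45,\ 2.83]\times10^{-3}$ |
| $0.999$ | $[8.55,\ 8.95]\times10^{-5}$ |

The four-state POMDP of [1] has $N=4$, $\gamma=0.9$ and rewards in $[-0.03,0.06]$. Shifting the rewards and the table by constants does not affect Boltzmann exploration, so we may take $R=0.09$. Condition (7), with $K_\gamma\le H^{3/2}$, then guarantees convergence of on-policy soft Q-learning for every $\beta\le0.15$.

## VII. Conclusions

We extended the convergence theorem for RASQL from a fixed behavioral policy to adaptive behavior. We also determined how much regularization guarantees a unique limit for on-policy learning in all POMDPs of a given size. The answer does not involve mixing times or the rarity of agent states.

The threshold is a worst-case one, and a particular POMDP may tolerate a much lower temperature. Its constant is exact in the limit $N\to\infty$. Just above the threshold, our examples show dependence on the initial table for the undelayed algorithm and permanent oscillation for a stale actor. We do not know whether the undelayed algorithm with harmonic rates can oscillate equally close to the threshold.

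## Appendix

### A. A comparison principle

Let $\mathcal M=(\mathcal M_z)_{z\in\mathsf Z}$ be nonempty compact sets of positive distributions on $\mathsf A$. Write $\kappa\in\mathcal M$ if $\kappa(\cdot\mid s,z)\in\mathcal M_z$ for all $(s,z)\in\mathsf X$. A box $\mathcal Q=\{Q:\underline Q\le Q\le\overline Q\}$ is *$\mathcal M$-invariant* if
$$\mathcal B_{b_\kappa}\overline Q\le\overline Q\quad\text{and}\quad\mathcal B_{b_\kappa}\underline Q\ge\underline Q\qquad\text{for all }\kappa\in\mathcal M.$$

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $\mathcal Q$ be $\mathcal M$-invariant.

1. On the event that $\mu_t\in\mathcal M_{Z_t}$ for all large $t$, we have $\operatorname{dist}(Q_t,\mathcal Q)\to0$ almost surely.
2. Suppose $X_1\in\mathsf X$, $Q_1\in\mathcal Q$, and the rates are $\bar\eta$-small. Let $T$ be the first time that $\mu_t\notin\mathcal M_{Z_t}$. Then $\mathbb E\sup_{t\le T}\operatorname{dist}(Q_t,\mathcal Q)\le C\bar\eta$, where $C$ depends only on the model, $\mathcal M$ and $\mathcal Q$.

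*Proof.* We treat the upper corner. The lower corner is handled by reversing signs and using the other half of (1).

*a) A drift inequality.* Fix $(z,a)$ and put
$$U_t=\bigl[r(S_t,a)+\gamma\,\Omega^\star(\overline Q(Z_{t+1},\cdot))-\overline Q(z,a)\bigr]\,\mathbf 1\{(Z_t,A_t)=(z,a)\}.$$
Let $f(x,a')$ be its conditional mean given $(X_t,A_t)=(x,a')$. For $\kappa\in\mathcal M$, the stationary mean
$$J(\kappa)=\sum_{x,a'}\zeta_\kappa(x)\,\kappa(a'\mid x)\,f(x,a')$$
is a positive multiple of $(\mathcal B_{b_\kappa}\overline Q-\overline Q)(z,a)$. Hence $J(\kappa)\le0$.

By continuity and compactness, some $\kappa^*\in\mathcal M$ maximizes $J$. Write $Ph(x,a')$ for the mean of $h$ at the next joint state. By irreducibility, the Poisson equation
$$h(x)+J(\kappa^*)=\sum_{a'}\kappa^*(a'\mid x)\,[f+Ph](x,a'),\qquad x\in\mathsf X,$$
has a solution $h$. We claim that, for all $x=(s',z')\in\mathsf X$ and $p\in\mathcal M_{z'}$,
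$$\sum_{a'}p(a')\,[f+Ph](x,a')\le h(x)+J(\kappa^*)\le h(x).\tag{8}$$
Suppose the first inequality fails at $(x,p)$. Let $\kappa$ use $p$ at $x$ and agree with $\kappa^*$ elsewhere. Averaging against $\zeta_\kappa$, which is positive at $x$, gives $J(\kappa)>J(\kappa^*)$. This contradiction proves (8). Extend $h$ by zero outside $\mathsf X$.

*b) Noise at the visit times.* Fix $t_0\ge1$. Let $T$ be the first $t\ge t_0$ with $X_t\notin\mathsf X$ or $\mu_t\notin\mathcal M_{Z_t}$. By (8),
$$M_t=\sum_{i=t_0}^{(t\wedge T)-1}U_i+h(X_{t\wedge T}),\qquad t\ge t_0,$$
is a supermartingale.

For $k\ge1$, let $t_k-1$ be the time of the $k$th visit to $(z,a)$ from $t_0$ onwards. Each $t_k$ is a stopping time, finite by Assumption 1. Since $U_i$ vanishes between visits, $M_{t\wedge t_k}$ is bounded. For the same reason, the increments $\xi_k=M_{t_k}-M_{t_{k-1}}$ are bounded by a constant independent of $k$. Optional stopping gives $\mathbb E[\xi_k\mid\mathcal F_{t_{k-1}}]\le0$. Set
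$$D_k=\xi_k-\mathbb E[\xi_k\mid\mathcal F_{t_{k-1}}],\qquad h_k=h(X_{t_k\wedge T}),\qquad e_k=D_k+h_{k-1}-h_k.$$
If $t_k\le T$, then $U_{t_k-1}+h_k-h_{k-1}=\xi_k\le D_k$. Thus
$$U_{t_k-1}\le e_k\quad\text{whenever }t_k\le T.\tag{9}$$

Relabel the rates at these visits as $\eta_1,\eta_2,\dots$, and put $\eta_0=0$. Summation by parts gives
$$\Sigma_n:=\sum_{k\le n}\eta_ke_k=\sum_{k\le n}\eta_{k-1}D_k+\sum_{k\le n}(\eta_k-\eta_{k-1})(D_k+h_{k-1})-\eta_nh_n.$$
The first sum on the right is a martingale whose conditional variances are almost surely summable. The second converges absolutely, and the last term tends to zero. So $\Sigma_n$ converges almost surely. If $t_0=1$ and the rates are $\bar\eta$-small, Doob's inequality also gives $\mathbb E\sup_n|\Sigma_n|\le C'\bar\eta$.

Define $w_0=0$ and $w_k=(1-\eta_k)w_{k-1}+\eta_ke_k$. Then
$$\Sigma_k-w_k=(1-\eta_k)(\Sigma_{k-1}-w_{k-1})+\eta_k\Sigma_{k-1}.$$
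So $\Sigma_k-w_k$ is a weighted average of $\Sigma_0,\dots,\Sigma_{k-1}$. It tends to $\lim_n\Sigma_n$ because $\sum_k\eta_k=\infty$. Therefore $w_k\to0$ and $|w_k|\le2\sup_n|\Sigma_n|$. Put $W_t(z,a)=w_k$ for $t_k\le t<t_{k+1}$, and repeat this construction for every pair.

*c) Comparison.* Let $E_t=Q_t-\overline Q-W_t$. By (1), (3) and (9), for $t_0\le t<T$,
$$E_{t+1}(z,a)\le(1-\alpha_t(z,a))E_t(z,a)+\alpha_t(z,a)\,\gamma\bigl(\max E_t+\|W_t\|\bigr).\tag{10}$$
The number $\bar E=\limsup_t\max E_t$ is finite. On $\{T=\infty\}$, inequality (10) and $\sum_t\alpha_t(z,a)=\infty$ give $\limsup_tE_t(z,a)\le\gamma\bar E$ for every pair. Hence $\bar E\le0$, that is, $\limsup_tQ_t\le\overline Q$.

*d) Conclusion.* Consider any block of $|\mathsf S||\mathsf Z|$ steps. With conditional probability bounded away from zero, either the chain is in $\mathsf X$ by the end of the block or the behavior leaves $\mathcal M$ during it. Also, $\mathsf X$ is closed under every action. By the conditional Borel–Cantelli lemma, the event in part 1 is therefore almost surely contained in the union over $t_0$ of the events $\{T=\infty\}$. This proves part 1.

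For part 2, take $t_0=1$ and let $\bar w=\sup_t\|W_t\|$. Since $E_1\le0$, induction in (10) gives $\max E_t\le\gamma H\bar w$ for $t\le T$. Hence $Q_t\le\overline Q+H\bar w$ for $t\le T$. Step b) bounds $\mathbb E\bar w$ by a constant times $\bar\eta$. ∎

### B. Proof of Theorem 1

Fix a positive agent-state policy $\nu$ and $\theta>0$. Let $\mathcal M_z=\{p:d(p,\nu(\cdot\mid z))\le\theta\}$.

*a) From policies to beliefs.* We show that
$$d(b_\kappa,b_\nu)\le N\theta\qquad\text{for all }\kappa\in\mathcal M.\tag{11}$$
For $x=(s,z)$, let $m_x=\min_a\kappa(a\mid x)/\nu(a\mid z)$. All the ratios $\kappa(a\mid x)/\nu(a\mid z)$ lie in $[m_x,e^\theta m_x]$. The same holds for the ratios of the nonzero transition probabilities out of $x$ under the two policies.

A spanning tree directed towards $x$ has exactly one edge out of each other state. In the notation of Lemma 1, it follows that
$$\prod_{x'\in\mathsf X}m_{x'}\le\frac{w_\kappa(x)\,\kappa(a\mid x)}{w_\nu(x)\,\nu(a\mid z)}\le e^{N\theta}\prod_{x'\in\mathsf X}m_{x'}.$$
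These bounds do not depend on $x$, and $d$ ignores normalization. This proves (11). Taking $\kappa=\nu'$ and using the definition of $G$ proves (5).

*b) An invariant box.* The set $\mathcal U=\{b:d(b,b_\nu)\le N\theta\}$ is compact and is a product over the pairs $(z,a)$. The entrywise maximum $Q\mapsto\max_{b\in\mathcal U}\mathcal B_bQ$ is a $\gamma$-contraction. Let $\overline Q$ be its fixed point.

By the product structure, a single $b\in\mathcal U$ attains all the maxima at $\overline Q$. Hence $\overline Q=Q_b$ and $\|\overline Q-Q_\nu\|\le NG\theta$. Define $\underline Q$ in the same way with minima. By monotonicity, $\underline Q\le Q_\nu\le\overline Q$. By (11), the box with these corners is $\mathcal M$-invariant.

*c) Conclusion.* By Lemma 3, almost surely,
$$\limsup_td(\mu_t,\nu(\cdot\mid Z_t))<\theta\quad\Longrightarrow\quad\limsup_t\|Q_t-Q_\nu\|\le NG\theta.$$
Outside one null set, this holds for all rational $\theta$ and all $\nu$ with rational entries. Approximating a general $\nu$ by rational ones, and using (5) and the triangle inequality, gives (4). ∎

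### C. Proof of Proposition 1

Fix belief tables $b,b'$ with $\theta=d(b,b')>0$. Let $\ell=\ln b'-\ln b$, and let $b_u\propto b\,e^{u\ell}$ for $u\in[0,1]$. Write $\bar V=RH$.

The map $u\mapsto Q_{b_u}$ is Lipschitz, because $\|Q_{b_u}-Q_{b_{u'}}\|\le H\|(\mathcal B_{b_u}-\mathcal B_{b_{u'}})Q_{b_{u'}}\|$. It is therefore enough to bound its derivative $\dot Q$ at each interior point $u$ where the derivative exists.

*a) Two formulas for the derivative.* Fix such a $u$. Write $Q=Q_{b_u}$ and $V(z)=\Omega^\star(Q(z,\cdot))\in[0,\bar V]$, and let $\pi(\cdot\mid z)$ attain $V(z)$. Consider the auxiliary process that starts at $(z_1,a_1)=(z,a)$ and evolves by
$$s_t\sim b_u(\cdot\mid z_t,a_t),\quad y_{t+1}\sim P(\cdot\mid s_t,a_t),\quad z_{t+1}=\phi(z_t,y_{t+1},a_t),\quad a_{t+1}\sim\pi(\cdot\mid z_{t+1}).$$
Let $\tilde r_t=r(s_t,a_t)-\gamma\,\Omega(\pi(\cdot\mid z_{t+1}))$. Then $Q(z,a)=\mathbb E\sum_t\gamma^{t-1}\tilde r_t$.

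If $b_u$ is replaced by $b_{u'}$ while $\pi$ is kept fixed, this expectation is at most $Q_{b_{u'}}(z,a)$, with equality at $u'=u$. The two functions of $u'$ therefore have the same derivative at $u$. Define
$$\psi_t=\ell(s_t\mid z_t,a_t)-\sum_sb_u(s\mid z_t,a_t)\,\ell(s\mid z_t,a_t),\qquad\Psi_t=\sum_{i\le t}\psi_i,$$
$$g_t=r(s_t,a_t)+\gamma V(z_{t+1}),\qquad q_t=Q(z_t,a_t),\qquad v_t=V(z_t).$$
Differentiate the probability of each finite path, and then exchange the order of summation. This gives
$$\dot Q(z,a)=\sum_{t\ge1}\gamma^{t-1}\mathbb E[\Psi_t\tilde r_t]=\sum_{t\ge1}\gamma^{t-1}\mathbb E[\psi_t\,g_t].\tag{12}$$
Both steps are justified by $|\Psi_t|\le t\theta$.

Given the past up to $(z_t,a_t)$, the variable $\psi_t$ has mean zero and lies in an interval of length $\theta$. So its conditional variance is at most $\theta^2/4$, and $g_t$ may be replaced in (12) by $g_t-q_t$ or by $g_t-v_t$. We will also use
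$$\mathbb E[g_t\mid z_t,a_t]=q_t,\qquad\mathbb E[q_t\mid z_t]\ge v_t\ge0\ \ (t\ge2),\qquad0\le g_t\le(1-\gamma)\bar V+\gamma v_{t+1}.\tag{13}$$

*b) First bound.* By (13) and convexity of the square,
$$\mathbb E(g_t-q_t)^2=\mathbb Eg_t^2-\mathbb Eq_t^2\le(1-\gamma)\bar V^2+\gamma\,\mathbb Eq_{t+1}^2-\mathbb Eq_t^2.$$
Multiplying by $\gamma^{t-1}$ and summing gives at most $\bar V^2$. The Cauchy–Schwarz inequality in (12) now gives $|\dot Q|\le\frac\theta2\sqrt H\,\bar V$.

*c) Second bound.* The first term of the last sum in (12) is at most $\theta\bar V/4$ in absolute value. For $t\ge2$ we have $\mathbb E(g_t-v_t)\ge0$, so
$$|\mathbb E[\psi_tg_t]|\le\theta\,\mathbb E|g_t-v_t|\le2\theta\,\mathbb E(g_t-v_t)^+.$$
The function $\Phi(x)=\sum_{z'}(x-V(z'))^+$ is convex and nondecreasing, and its slope jumps by at least one at $v_t$. Writing $\Phi'_-$ for its left derivative, we get
$$\Phi(g_t)\ge\Phi(v_t)+\Phi'_-(v_t)(g_t-v_t)+(g_t-v_t)^+.$$
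By (13), the middle term on the right has nonnegative mean, and $\Phi(g_t)\le(1-\gamma)|\mathsf Z|\bar V+\gamma\Phi(v_{t+1})$. Hence
$$\mathbb E(g_t-v_t)^+\le(1-\gamma)|\mathsf Z|\bar V+\gamma\,\mathbb E\Phi(v_{t+1})-\mathbb E\Phi(v_t).$$
The discounted sum over $t\ge2$ is at most $|\mathsf Z|\bar V$. Therefore $|\dot Q|\le\theta\bar V(\frac14+2|\mathsf Z|)\le3\theta\bar V|\mathsf Z|$.

*d) Third bound.* Since $\tilde r_t\in[-\omega,R]$ and $\mathbb E\Psi_t=0$, we have $|\mathbb E[\Psi_t\tilde r_t]|\le\frac12(R+\omega)\mathbb E|\Psi_t|$. The martingale $2\Psi_t/\theta$ is admissible in Definition 1. Hence $|\dot Q|\le\frac\theta4(R+\omega)K_\gamma$.

*e) Fourth bound.* As $s_t$ varies, $\mathbb E[g_t\mid s_t,z_t,a_t]$ stays in an interval of length $\varepsilon_r+\gamma\bar V\varepsilon_P$. So $|\mathbb E[\psi_tg_t]|\le\frac\theta4(\varepsilon_r+\gamma\bar V\varepsilon_P)$. Summing in (12) completes the proof. ∎

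### D. Proof of Lemma 2

The increments have conditional variance at most $1$, so $\mathbb E|\Lambda_t|\le\sqrt t$. Jensen's inequality gives $K_\gamma\le\sum_t\gamma^{t-1}\sqrt t\le H^{3/2}$.

For the simple random walk, $\mathbb E|\Lambda_t|=\sum_{i<t}\mathbb P(\Lambda_i=0)$ and $\sum_{i\ge0}\gamma^i\,\mathbb P(\Lambda_i=0)=(1-\gamma^2)^{-1/2}$. Hence $K_\gamma\ge H(1-\gamma^2)^{-1/2}=H^{3/2}/\sqrt{1+\gamma}$.

Next let $c=1+\sqrt{H/2}$ and $\varphi(x)=|x|+ce^{-|x|/c}$. This function is twice continuously differentiable, with $\varphi(x)-|x|=c^2\varphi''(x)$. Also $\varphi''(x+y)\le e^{2/c}\varphi''(x)$ for $|y|\le2$. Since $ce^{-1/c}\ge c-1$, we have $e^{2/c}/(2c^2)\le1-\gamma$. For any admissible increment $\xi$, Taylor's formula therefore gives
$$\mathbb E\varphi(x+\xi)\le\varphi(x)+(1-\gamma)\bigl(\varphi(x)-|x|\bigr).$$
It follows that $(1-\gamma)|x|+\gamma\,\mathbb E\varphi(x+\xi)\le\varphi(x)$. Iterating from $x=0$ gives $(1-\gamma)\gamma K_\gamma\le c$. This proves part 1.

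For part 2, set $F_0=0$ and $\Phi_k(x)=|x|+\gamma F_k(x)$, where
$$F_{k+1}(x)=\max_{0\le p\le1}\bigl\{p\,\Phi_k(x+2(1-p))+(1-p)\,\Phi_k(x-2p)\bigr\}.$$
All these functions are convex. An admissible increment lies in $[-2p,2(1-p)]$ for some $p\in[0,1]$. Among centered laws on this interval, the law on the endpoints maximizes the mean of every convex function.

By backward induction, $F_k(0)$ is the supremum of the $k$-term sum, and it is attained by two-point increments. The omitted tail is uniformly small, because $\mathbb E|\Lambda_t|\le\sqrt t$. Finally, the $k$-term sum is continuous in its finitely many parameters $p$, so these can be moved into $(0,1)$. ∎

### E. Proof of Theorem 3

After rescaling $r$, $\Omega$, $Q$ and $\lambda$, we may assume $R=1$. We identify the signs $\pm$ with $\pm1$.

The construction has two parts. A corridor of $n$ indistinguishable states turns a change in the log-odds of an action into an $n$ times larger change in the log-odds of a hidden sign. A network of agent states turns this back into a change in the Q-values that select the action.

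*a) Networks.* A *network* has a root $o$, a finite set $\mathsf U$ of inner nodes, and two sinks $\top$ and $\bot$. For each sign $\sigma$, every $u\in\{o\}\cup\mathsf U$ has:

- a successor $u^\sigma\in\mathsf U\cup\{\top,\bot\}$;
- a reward $r_0(u,\sigma)\in[0,1]$;
- a weight $f(u,\sigma)>0$.

We require that, for each fixed $\sigma$, iterating $u\mapsto u^\sigma$ always leads to a sink. We also require
$$f^{\rm in}(u,\sigma):=f(u,\sigma)-\sum_{u'\in\mathsf U:\,(u')^\sigma=u}f(u',\sigma)\ge0\qquad\text{for }u\in\mathsf U.$$
Multiplying all weights by one constant, we may assume $\sum_uf^{\rm in}(u,\sigma)\le1/4$.

For $\theta\in\mathbb R$, let $p_\theta(\sigma\mid u)\propto f(u,\sigma)e^{\sigma\theta/2}$. Define values in $[0,H]$ by $v_\theta(\top)=H$, $v_\theta(\bot)=0$ and
$$v_\theta(u)=\sum_\sigma p_\theta(\sigma\mid u)\bigl[r_0(u,\sigma)+\gamma v_\theta(u^\sigma)\bigr].$$
The network is *ordered at $\theta$* if, for all $u\in\{o\}\cup\mathsf U$,
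$$\Delta_\theta(u):=r_0(u,+)+\gamma v_\theta(u^+)-r_0(u,-)-\gamma v_\theta(u^-)\ge0.$$

In steps b) and c) we find $\theta_0>0$ and a network ordered at $\pm\theta_0$ such that, with $n=N-4|\mathsf U|-12\ge1$ and $g=v_{\theta_0}(o)-v_{-\theta_0}(o)$,
$$\lambda(ng-H)>\theta_0.\tag{14}$$

*b) The network in case (A).* By Lemma 2, there is a $k$-step two-point martingale with $\frac12\sum_{t\le k}\gamma^{t-1}\mathbb E|\Lambda_t|>1/c$. Take its binary tree as the network, and identify all the leaves with $\bot$. Let $p_0(+\mid u)=p_u$ be the probability of the positive increment at $u$. Give an edge reward $1$ if $\Lambda>0$ after that edge, and reward $0$ otherwise.

At $\theta=0$, the derivative of the log-probability of a $t$-step path is $\Lambda_t/2$. With a prime denoting the derivative in $\theta$, this gives
$$2v_0'(o)=\sum_{t\le k}\gamma^{t-1}\mathbb E\Lambda_t^+=\tfrac12\sum_{t\le k}\gamma^{t-1}\mathbb E|\Lambda_t|>1/c.$$
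Differentiating the recursion for $v_\theta$ also gives
$$v_0'(o)=\sum_u\gamma^{\operatorname{depth}(u)}\,\mathbb P_0(\text{reach }u)\,p_u(1-p_u)\,\Delta_0(u).$$

Each $\Delta_0(u)$ is a nonconstant affine function of the rewards. A small perturbation of the rewards within $[0,1]$ therefore makes all of them nonzero and preserves $2v_0'(o)>1/c$.

At each node with $\Delta_0(u)<0$, exchange the labels of the two outgoing edges, keeping each edge's probability, reward and successor. This leaves $v_0$ unchanged and does not decrease $v_0'(o)$. Now $\Delta_0>0$ at every node. So, for small $\theta_0$, the network is ordered at $\pm\theta_0$ and $cg>\theta_0$.

Take $f(u,\sigma)=\rho_{\operatorname{depth}(u)}\,p_0(\sigma\mid u)$, with $\rho_0<\rho_1<\cdots$ growing fast enough that $f^{\rm in}\ge0$. This network does not depend on $N$. For large $N$ we have $\lambda(ng-H)\ge c(ng-H)/N$, and the right side tends to $cg>\theta_0$. This gives (14).

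*c) The network in case (B).* Let $\mathsf U=\{-m+1,\dots,m-1\}$, $\top=m$, $\bot=-m$ and $u^\sigma=u+\sigma$. The root is a copy of node $0$. Take equal weights and $r_0(u,\sigma)=\mathbf 1\{u^\sigma=\top\}$.

Let $\tau$ be the absorption time of the resulting random walk. Then
$$v_\theta(u)=H\,\mathbb E_{\theta,u}[\gamma^{\tau-1};\text{ absorbed at }\top].$$
A walk from $u$ to $\top$ must pass through $u+1$, so $v_\theta$ is nondecreasing in $u$. Hence the network is ordered at every $\theta$.

Under $p_\theta$, a path from $0$ absorbed at $\top$ is $e^{m\theta}$ times as likely as its mirror image. Therefore
$$g=H\tanh(m\theta_0/2)\,\mathbb E_{\theta_0,0}[\gamma^{\tau-1}].$$
By Wald's identity, $\mathbb E_{\theta_0,0}\,\tau=m\tanh(m\theta_0/2)/\tanh(\theta_0/2)\le m^2\le H$. Jensen's inequality gives $\mathbb E[\gamma^{\tau-1}]\ge\gamma^{H-1}\ge1/e$. If $\gamma=0$, then $m=\tau=1$ and the expectation is $1$.

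Taking $\theta_0=1/m$ gives $g\ge H\tanh(1/2)/e>H/6$. Also $n=N-8m-8\ge N/2\ge16$. Therefore
$$\lambda(ng-H)>\lambda H(n/6-1)\ge\lambda HN/24\ge1/m,$$
which is (14).

*d) The POMDPs.* Fix a sign $\iota$. The choice $\iota=+$ gives the first POMDP, and $\iota=-$ gives the second. Let $\varepsilon>0$ be small, and put
$$x^\circ=\lambda\bigl(v_{\theta_0}(o)+v_{-\theta_0}(o)-H\bigr).$$
Extend $r_0$ by $r_0(\top,\sigma)=1$ and $r_0(\bot,\sigma)=0$. Let $r_+=r_0$ and $r_-=1-r_0$.

The actions are $\pm$, and the agent state is the current observation. In the table, $j=\pm$ labels two copies of the network and $\sigma=\pm$ is the hidden sign.

| State | Observation | Reward under action $a$ | Next state under action $a$ |
|---|---|---|---|
| $(o,\sigma)$ | $o$ | $r_a(o,\sigma)$ | $(o^\sigma,a,\sigma)$ |
| $(u,j,\sigma)$, $u\in\mathsf U$ | $(u,j)$ | $r_j(u,\sigma)$ | $(u^\sigma,j,\sigma)$ |
| $(u,j,\sigma)$, $u$ a sink | $(u,j)$ | $r_j(u,\sigma)$ | $\mathsf h_\sigma$ with probability $\varepsilon$, otherwise unchanged |
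| corridor state $i\in\{1,\dots,n\}$ | $o$ | $0$ | $i+\iota a$, where $0$ means $\mathsf h_-$ and $n+1$ means $\mathsf h_+$ |
| hub $\mathsf h_\sigma$ | $\mathsf h$ | $0$ | described next |

Under either action, the hub $\mathsf h_\sigma$ moves:

- to each $(u,j,\sigma)$ with $u\in\mathsf U$, with probability $f^{\rm in}(u,\sigma)$;
- to each $(u,j,\sigma)$ with $u$ a sink, with probability $\varepsilon$;
- to $(o,\sigma)$, with probability $\varepsilon f(o,\sigma)$;
- to the adjacent corridor state, with probability $\varepsilon^2e^{\sigma\iota nx^\circ/2}$.

With the remaining probability it stays where it is.

There are $n+4|\mathsf U|+12=N$ states. There are $2|\mathsf U|+6$ observations, which is $4m+4$ in case (B). Every state leads to a hub, and the corridor joins the hubs. Every state is reachable from a hub, because an inner node with no inner $\sigma$-predecessor has $f^{\rm in}(u,\sigma)>0$. So the chain is irreducible under positive policies, and Assumption 2 holds.

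*e) Stationary beliefs.* The *logit* of $p\in\Delta(\mathsf A)$ is $\ln(p(+)/p(-))$. For a sign $\chi$, let $\mathcal M^\chi_z$ consist of the distributions whose logit $x$ lies in $[-\lambda H,\lambda H]$. At $z=o$ we also require
$$\chi\,(x-x^\circ)\ge(\theta_0+\lambda H)/n.\tag{15}$$
Step f) shows that these sets are nonempty. Fix $\kappa\in\mathcal M^\chi$, and let $x_i$ be its logit at corridor state $i$. All $O(\cdot)$ terms below refer to $\varepsilon\to0$ and are uniform in $\kappa$.

Each edge of the path $\mathsf h_-,1,\dots,n,\mathsf h_+$ separates the state graph, so the stationary flows across it balance. Multiplying these balance equations gives
$$\theta_\kappa:=\ln\frac{\zeta_\kappa(\mathsf h_+)}{\zeta_\kappa(\mathsf h_-)}=\iota\sum_{i=1}^n(x_i-x^\circ).$$
The same equations show that each corridor state has mass $O(\varepsilon^2)$ relative to either hub.

The balance equation at the root gives $\zeta_\kappa(o,\sigma)=\varepsilon f(o,\sigma)\,\zeta_\kappa(\mathsf h_\sigma)$. Solving the balance equations at the inner nodes along the acyclic map $u\mapsto u^\sigma$ gives
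$$\zeta_\kappa(u,j,\sigma)=\bigl(f(u,\sigma)+O(\varepsilon)\bigr)\,\zeta_\kappa(\mathsf h_\sigma).$$

Conditioning on the action changes the log-odds of $\sigma$ by at most $\lambda H$, since all logits lie in $[-\lambda H,\lambda H]$. Thus, at the root and at each inner node $u$, and for either action, the belief $b_\kappa$ is within $O(\varepsilon)$ of $p_{\theta'}(\cdot\mid u)$ for some $\theta'$ with $|\theta'-\theta_\kappa|\le\lambda H$. By (15),
$$\iota\chi\,\theta'\ge\theta_0.\tag{16}$$

*f) Two boxes.* Say that the table entries $((u,j),a)$ belong to copy $j$ and node $u$. Say that the entry $(o,j)$ belongs to copy $j$ and node $o$. The *reading* of an entry is its value if $j=+$, and $H$ minus its value if $j=-$.

By (14), we can choose $\delta>0$ with $\lambda(g-4\delta)\ge(\theta_0+\lambda H)/n$. Define two boxes.

- In $\mathcal Q^+$, readings at node $u$ lie in $[v_{\theta_0}(u)-\delta,\ H+\delta]$.
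- In $\mathcal Q^-$, readings at node $u$ lie in $[-\delta,\ v_{-\theta_0}(u)+\delta]$.

In both boxes, hub entries lie in $[-\delta,H+\delta]$. Let $\mathcal N^\chi$ be the set of tables with entries in $[0,H]$ that are within distance $\delta$ of $\mathcal Q^\chi$. It is nonempty and compact.

For $Q\in\mathcal N^\chi$, the logit $x=\lambda(Q(o,+)-Q(o,-))$ satisfies $\chi(x-x^\circ)\ge\lambda(g-4\delta)$. So $\mathcal N^+$ and $\mathcal N^-$ are disjoint, and
$$Q\in\mathcal N^\chi\quad\Longrightarrow\quad\Gamma_Q\in\mathcal M^\chi.\tag{17}$$

We next show that, for small $\varepsilon$,
$$\mathcal Q^{\iota\chi}\text{ is }\mathcal M^\chi\text{-invariant}.\tag{18}$$
Every $\mathcal B_b$ preserves the set of tables with entries in $[-\delta,H+\delta]$. So only the bounds that involve $v_{\pm\theta_0}$ need checking.

Suppose $\iota\chi=+$. Within one copy, all these bounds belong to the same corner $Q$ of the box. That corner gives both actions the same value at each observation $(u,j)$, and by (1), $\Omega^\star$ returns this value. By step e) and the identity $1+\gamma H=H$, the reading of $\mathcal B_{b_\kappa}Q$ at a root or inner node $u$ of that copy is
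$$\sum_\sigma p_{\theta'}(\sigma\mid u)\bigl[r_0(u,\sigma)+\gamma v_{\theta_0}(u^\sigma)\bigr]-\gamma\delta+O(\varepsilon).$$
The network is ordered at $\theta_0$, so the sum is nondecreasing in $\theta'$. By (16), it is at least $v_{\theta_0}(u)$. At a sink, the reading is $v_{\theta_0}(u)-\gamma\delta+O(\varepsilon)$ directly from the definition of the POMDP.

Since $\gamma<1$, all these readings are at least $v_{\theta_0}(u)-\delta$ once $\varepsilon$ is small. The case $\iota\chi=-$ is the same, with $\theta_0$ and $\delta$ negated and the inequalities reversed. This proves (18), and we fix such an $\varepsilon$.

*g) Proof of part 1.* Let $\iota=+$. Consider the nonempty compact convex set of tables in $\mathcal Q^\chi$ with entries in $[0,H]$. For $Q$ in this set, (17), (18) and monotonicity show that the Bellman operator of $\Gamma_Q$ maps the set into itself. Its fixed point $Q_{\Gamma_Q}$ therefore lies in the set. The map $Q\mapsto Q_{\Gamma_Q}$ is continuous by (5), so Brouwer's theorem gives an equilibrium there.

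Start from this equilibrium, with $\tau_t=t$. Apply Lemma 3(2) to $\mathcal M^\chi$ and $\mathcal Q^\chi$. By Markov's inequality, with probability at least $1-C\bar\eta/\delta$ we have $Q_t\in\mathcal N^\chi$ for all $t\le T$. On this event $T=\infty$, since otherwise (17) would give $\mu_T\in\mathcal M^\chi_{Z_T}$.

*h) Proof of part 2.* Let $\iota=-$, $Q_1\in\mathcal N^+$ and $\tau_1=1$. Set $\tau_t=t$ if $Q_t$ and $Q_{\tau_{t-1}}$ lie in opposite sets $\mathcal N^\pm$. Otherwise set $\tau_t=\tau_{t-1}$.

On the event that there are only finitely many refreshes, the actor's table is eventually a fixed element of some $\mathcal N^\chi$. By (17), (18) and Lemma 3(1), almost surely on this event $Q_t$ eventually enters $\mathcal N^{-\chi}$. That forces another refresh, so the event has probability zero. Hence, almost surely, $\tau_t\to\infty$ and $Q_t$ visits both sets infinitely often. ∎
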